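\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\title[Stabilization of an unbounded fluid by a self-propelled solid]{Stabilization of an unbounded viscous fluid by a self-propelled solid: algebraic rates at zero impulse and a barrier at $\exp(-\sqrt t)$}
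\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A deformable self-propelled solid of bounded diameter is immersed in an incompressible Navier--Stokes fluid which fills the rest of $\R^d$, $d=2$ or $3$. We ask how fast it can bring the system to rest. The initial data are smooth, with finite energy and compactly supported vorticity, and their size is arbitrary. We prove that every algebraic decay rate can be achieved if and only if the total linear and angular impulses vanish. The controlled solution is then global and smooth, and the deformation can be taken of arbitrarily small amplitude. Exponential stabilization of a rotational flow is impossible: if the velocities of a smooth solution decay, in $H^1$ for the fluid, like $\exp(-\sqrt t\,\ell(t))$, with $\ell$ slowly varying and $\int^\infty\ell(t)\,\dd t/t=\infty$, then the vorticity vanishes at all times. In dimension $2$ this integral condition is sharp.
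\end{abstract}

\maketitle

\section{Introduction}

A swimmer acts on the surrounding fluid only by changing its shape. Court \cite{C1,C2} proved that in a bounded container this is enough to damp the velocities of the fluid and of the swimmer at any exponential rate, first for the linearized equations and then for the nonlinear ones with small data. The wall is essential in these results. It absorbs the momentum, and it makes the resolvent compact, so that only finitely many modes have to be controlled. Here we remove both the wall and the smallness assumption.

\subsection{Presentation of the model}
Let $d\in\{2,3\}$. Initially the solid occupies a smooth bounded connected open set $\cS$ and has constant density $\rho_\cS>0$. We assume that $\cF=\R^d\setminus\overline\cS$ is connected. The motion of the solid is a family of embeddings $X(\cdot,t):\overline\cS\to\R^d$ such that $\cS(t)=X(\cS,t)$ has constant volume. The fluid has density $1$ and viscosity $\nu>0$, and it fills $\cF(t)=\R^d\setminus\overline{\cS(t)}$. Let $\cR$ be the space of rigid velocity fields $\xi(x)=b+Ax$, with $A$ skew-symmetric. The system is
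\begin{align}
&\p_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p=0,\qquad \dv u=0&&\text{in }\cF(t),\label{ns}\\
&u(X(y,t),t)=\p_tX(y,t)&&\text{for }y\in\p\cS,\label{noslip}\\
&\frac{\dd}{\dd t}\int_\cS\rho_\cS\,\p_tX\cdot\xi(X)\,\dd y=-\int_{\p\cS(t)}\sigma(u,p)n\cdot\xi\,\dd\Gamma&&\text{for }\xi\in\cR,\label{newton}\\
&u(\cdot,0)=u_0,\quad X(\cdot,0)=\Id,\quad\int_\cS(\p_tX(\cdot,0)-\xi_0)\cdot\xi\,\dd y=0&&\text{for }\xi\in\cR.\label{init}
\end{align}
Here $\sigma(u,p)=\nu(\nabla u+\nabla u^T)-p\,\Id$, the normal $n$ points out of the fluid, and $\xi_0\in\cR$ is the initial rigid velocity.

This is the model of \cite{C1} without the container. Indeed, let $h(t)$ be the center of mass. Let $\mathbf R(t)$ be the rotation whose angular velocity is the inverse of the inertia tensor applied to the angular momentum about $h$. Then $X=h+\mathbf RX^*$, where the deformation $X^*$ satisfies the self-propulsion hypotheses H1--H4 of \cite{C1}, and \eqref{newton} gives Newton's laws for $h$ and $\mathbf R$. The control is $X^*$, but it is more convenient to work with $X$.

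The datum $(u_0,\xi_0)$ is called \emph{localized} if $u_0\in H^k(\cF)$ for all $k$, $\dv u_0=0$, $u_0=\xi_0$ on $\p\cS$, and $\curl u_0$ has bounded support. A \emph{controlled solution} is a solution $(X,u,p)$ of \eqref{ns}--\eqref{init} for all $t\ge0$, smooth up to the boundary, such that each norm $\|u(t)\|_{H^k(\cF(t))}$ is locally bounded in time and the diameter of $\cS(t)$ is bounded. We measure its distance to rest by
\[
\cN(t)=\|u(t)\|_{H^1(\cF(t))}+\|\p_tX(t)\|_{L^2(\cS)}.
\]
The \emph{total impulse} of a localized datum is the linear form on $\cR$ given by
\[
\cP(\xi)=\int_\cS\rho_\cS\,\xi_0\cdot\xi+\int_\cF u_0\cdot\phi,
\]
where $\phi\in C_c^\infty(\R^d)$ is any divergence-free field equal to $\xi$ on a large enough ball. It collects the linear and angular momenta of the whole system, and it does not depend on $\phi$ (see Lemma \ref{lem:m0}).

\subsection{The linearized problem}
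The linearization at rest has as unknowns a velocity $U$, a pressure $P$ and a rigid field $V(t)\in\cR$:
\begin{equation}\label{lin}
\begin{aligned}
&\p_tU-\nu\Delta U+\nabla P=0,\quad\dv U=0\quad\text{in }\cF,\qquad U=V+\zeta\quad\text{on }\p\cS,\\
&\frac{\dd}{\dd t}\int_\cS\rho_\cS V\cdot\xi=-\int_{\p\cS}\sigma(U,P)n\cdot\xi\,\dd\Gamma\quad(\xi\in\cR),\qquad (U,V)(0)=(u_0,\xi_0).
\end{aligned}
\end{equation}
The control $\zeta$ has zero flux through $\p\cS$. We again consider smooth solutions whose Sobolev norms are locally bounded in time.

\subsection{The main results and the strategy}
Our first result says that the conservation of impulse is the only obstruction to algebraic stabilization, whatever the size of the data.

\begin{theorem}\label{th1}
Let $(u_0,\xi_0)$ be a localized datum.

\emph{(a)} If $\cP=0$, then for all integers $N,k\ge1$ and all $\varepsilon>0$ there are a controlled solution and a constant $C$ such that, for all $t\geq0$,
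\[
\|X(t)-\Id\|_{C^k(\overline\cS)}\le\varepsilon,\qquad
\|u(t)\|_{H^k(\cF(t))}+\|\p_tX(t)\|_{C^k(\overline\cS)}\le C(1+t)^{-N}.
\]

\emph{(b)} If some controlled solution satisfies $\cN(t)=O(t^{-2})$, then $\cP=0$.
\end{theorem}

The control depends on $N$. Its amplitude is small, but during a first phase its velocity may be large. In dimension $3$ the global smoothness of the solution is part of the conclusion.

The second result is a limit which holds for all deformations, small or large. A continuous function $\ell:[1,\infty)\to(0,\infty)$ is \emph{slowly varying} if $\ell(\lambda t)/\ell(t)\to1$ as $t\to\infty$, for every $\lambda>0$. Constants and powers of $\log(1+t)$ are examples.

\begin{theorem}\label{th2}
Let $\ell$ be slowly varying, and consider the decay estimate
\begin{equation}\label{rate}
\cN(t)\le C\exp\big(-\sqrt t\,\ell(t)\big),\qquad t\ge1.
\end{equation}

\emph{(a)} Assume that $\int_1^\infty\ell(t)\,\dd t/t=\infty$. If a controlled solution with localized datum satisfies \eqref{rate}, then $\curl u=0$ in $\cF(t)$ for all $t\ge0$. In particular, no localized datum with $\curl u_0\not\equiv0$ can be stabilized exponentially, or even at a rate $e^{-c\sqrt t}$.

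\emph{(b)} Assume that $\int_1^\infty\ell(t)\,\dd t/t<\infty$ and $d=2$. Then there is a controlled solution which starts from rest, satisfies \eqref{rate}, and whose vorticity is not identically zero.
\end{theorem}

For the linearized system, algebraic rates cannot be improved in general.

\begin{theorem}\label{th3}
Let $(u_0,\xi_0)$ be a localized datum.

\emph{(a)} If $\cP=0$, then for every $N$ there is a control for which the solution of \eqref{lin} satisfies $\|U(t)\|_{L^2(\cF)}+|V(t)|=O(t^{-N})$.

\emph{(b)} If $\curl u_0\not\equiv0$ is supported in a closed ball contained in $\cF$, then no control gives $\|U(t)\|_{L^2(\cF)}=O(t^{-N})$ for all $N$ at once.
\end{theorem}

Two questions are left open. We do not know whether the nonlinear system can beat all algebraic rates from a general datum with $\cP=0$. Nor do we prove Theorem \ref{th2}(b) in dimension $3$.

\medskip
For Theorem \ref{th1}(a) we construct a Navier--Stokes flow in the whole space, driven by a force hidden inside the solid, and we let the surface of the solid move with this flow. The construction has two phases. In the first one the solid vibrates and produces an oscillating potential flow, whose mean drift cancels the transport by the rest of the velocity. The particles then hardly move, and the vorticity nearly follows the heat equation until it has become small. In the second phase a feedback of finite rank keeps finitely many moments equal to zero, which gives the rate $t^{-N}$. Newton's laws are restored at the end by small displacements inside the solid.

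Theorem \ref{th2}(a) is a unique continuation property at $t=\infty$ for the vorticity equation, outside a ball and with no boundary condition. It follows from a Carleman estimate. The main point is the construction of a weight which is exactly critical for the pseudoconvexity condition. Its amplitude can be lowered at a speed proportional to $\ell(t)/t$, and this is where the integral in the statement comes from.

\medskip
Without control, the algebraic decay of a rigid body in an unbounded fluid is studied in \cite{EHL,EMT}. For a fluid alone, Gallay and Wayne \cite{GW} describe rapidly decaying solutions by invariant manifolds, and Brandolese and Okabe \cite{BO} use a localized force to make small solutions decay faster than the generic rate.

In bounded domains, the global controllability of the Navier--Stokes equations with no-slip walls was recently obtained in \cite{HLZ,LLWZ}. These proofs carry the fluid through the control region, which an impermeable solid cannot do. They also end with a local exact controllability result, which fails in our setting. The realization of a prescribed drift by oscillating potential flows appears in the work of Huang, Liu and Zhuo \cite[Propositions 8 and 9]{HLZ}. Our Lemma \ref{lem:dense} is a whole-space variant, and its use of harmonic exponentials and of the Kelvin transform goes back to \cite{Cal,DKSU}.

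On the negative side, the heat equation on a half-line is not null controllable \cite{MZ}. The backward uniqueness theorem of Escauriaza, Seregin and \v Sver\'ak \cite{ESS1} already forbids reaching rest in finite time from a rotational datum. Theorem \ref{th2}(a) is a counterpart of that theorem at infinite time. Its integral condition is the one of Krein's criterion in the moment problem \cite{Akh}. The last step of its proof uses quadratic weights, in the spirit of \cite{ESS1,EKPV}.

\subsection{Plan}
Section \ref{sec:def} fixes the notation. The two phases of the control are treated in Sections \ref{sec:vib} and \ref{sec:feed}. In Section \ref{sec:solid} we construct the deformation and prove Theorems \ref{th1}(a) and \ref{th3}(a). Section \ref{sec:loc} contains the proofs of Theorems \ref{th1}(b) and \ref{th3}(b), and Section \ref{sec:crit} that of Theorem \ref{th2}.

\section{Definitions and notation}\label{sec:def}

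We put the origin in $\cS$ and fix an open ball $B$ centered at $0$ with $\overline B\subset\cS$. We write $B_L$ for the ball of radius $L$ centered at $0$, $\jx=(1+|x|^2)^{1/2}$, and $C_b^k$ for the space of functions on $\R^d$ with $k$ bounded continuous derivatives. The Leray projector of $\R^d$ is $\PP$, and $\omega=\curl u$ is the vorticity.

Vector fields are identified with one-forms. The Lie derivative of a form $m$ along a field $v$ is $(L_vm)_i=v\cdot\nabla m_i+m\cdot\p_iv$. If $\Psi_t$ is the flow of $v$, then
\begin{equation}\label{lie}
\p_t(\Psi_t^*m)=\Psi_t^*(\p_tm+L_vm),\qquad L_v\nabla\pi=\nabla(v\cdot\nabla\pi),\qquad L_vv=(v\cdot\nabla)v+\tfrac12\nabla|v|^2.
\end{equation}
For $\xi\in\cR$ and $L\ge1$, cutting off a polynomial vector potential of $\xi$ gives a divergence-free field $\phi_L\in C_c^\infty(B_{2L})$, equal to $\xi$ on $B_L$, with $|\nabla^j\phi_L|\le C_jL^{1-j}$.

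\begin{lemma}\label{lem:m0}
For every localized datum there is $m_0\in C_c^\infty(\R^d)$ such that $u_0=\PP m_0$ in $\cF$. Moreover
\begin{equation}\label{imp}
\cP(\xi)=\int_\cS(\rho_\cS\xi_0-\PP m_0)\cdot\xi+\int_{\R^d}m_0\cdot\xi .
\end{equation}
\end{lemma}

\begin{proof}
The field $u_0$ has zero flux through $\p\cS$, so it has a smooth divergence-free extension $\tilde u$ to $\R^d$. Outside a ball $\tilde u$ is curl-free, and if $d=2$ its circulation there vanishes because $\tilde u\in L^2$. Hence $\tilde u=\nabla\pi$ outside a ball, for some $\pi\in C^\infty(\R^d)$. Take $m_0=\tilde u-\nabla\pi$. Then $\tilde u=\PP m_0$, and $\int\tilde u\cdot\phi=\int m_0\cdot\phi$ for every divergence-free test field $\phi$. This gives \eqref{imp}.
\end{proof}

\begin{definition}\label{def:driven}
A \emph{driven flow} is a field $M$, with $\jx^3M\in C^\infty([0,\infty);H^k(\R^d))$ for all $k$, such that $u=\PP M$ solves the Navier--Stokes equations in $\R^d$ with a smooth force $F$ supported in $\overline B$.
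\end{definition}

Every driven flow satisfies
\begin{equation}\label{balance}
\frac{\dd}{\dd t}\int_{\R^d}M\cdot\xi=\int_BF\cdot\xi,\qquad\xi\in\cR.
\end{equation}
To see this, test the equations with $\phi_L$ and let $L\to\infty$. In the linear terms $u$ can be replaced by $M$. The convective term tends to zero, because the symmetric part of $\nabla\phi_L$ is bounded and vanishes on $B_L$.

\section{Cancellation of the transport by vibrations}\label{sec:vib}

\subsection{An auxiliary equation}
Fix an integer $K\ge4$, and let $\cE^s$ be the space of fields $m$ with $\jx^{K+2}m\in H^s(\R^d)$. We consider the impulse form of the Navier--Stokes equations \cite{Os}, with an additional divergence-free drift $a$:
\begin{equation}\label{aux}
\p_tm-\nu\Delta m+L_um=f,\qquad u=\PP m+a.
\end{equation}
Suppose that $a=\PP g$, and that $f$ and $g$ are smooth and supported in $B$. Then $m-u+g$ is a gradient. By \eqref{lie}, the field $u=\PP(m+g)$ solves the Navier--Stokes equations with the force $f+\p_tg-\nu\Delta g+L_ug$, which is supported in $B$. Thus \eqref{aux} produces driven flows $M=m+g$, and $g$ is at our disposal.

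For $s\ge3$ the Gagliardo--Nirenberg inequalities give
\begin{equation}\label{tame}
\|L_vm\|_{\cE^{s-1}}\le C_s\big(\|v\|_{L^\infty}\|m\|_{\cE^s}+\|v\|_{H^s}\|\jx^{K+2}m\|_{L^\infty}\big),
\end{equation}
and the same estimate holds without weights. So \eqref{aux} is a semilinear parabolic equation, locally well posed in $\cE^3$. A solution with smooth data stays in every $\cE^s$ as long as it is bounded in $\cE^3$.

\subsection{The drifts generated from inside the solid}
We write $[a,b]=(a\cdot\nabla)b-(b\cdot\nabla)a$.

\begin{lemma}\label{lem:dense}
For every $s\geq0$, the finite sums
\begin{equation}\label{sums}
g_0+\sum_i[\PP g_i,\PP g_i'],\qquad g_0,g_i,g_i'\in C_c^\infty(B),\quad\dv g_0=0,
\end{equation}
are dense in the space of divergence-free fields of $H^s(\R^d)$.
\end{lemma}

\begin{proof}
These sums form a vector space. By the Hahn--Banach theorem, it suffices to show that any $\alpha\in H^{-s}$ which annihilates them is curl-free. Set $\beta_{ij}=\p_i\alpha_j-\p_j\alpha_i$ and $A_j=\sum_i\p_i\beta_{ij}$. Testing with the fields $g_0$ shows that $\beta$ and $A$ vanish in $B$. Moreover $\dv A=0$ and $\dd A=\Delta\beta$. Since $\beta\in H^{-s-1}$, it is enough to prove that $A=0$.

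\emph{Step 1: an identity for harmonic functions.} Let $\chi$ be smooth, zero near $0$ and equal to $1$ outside $\frac12B$. Let $\psi$ be harmonic in $\R^d\setminus\{0\}$ and $O(|x|^{1-d})$ at infinity. Then $\Delta(\chi\psi)\in C_c^\infty(B)$ has mean zero, so it equals $-\dv g$ with $g\in C_c^\infty(B)$, and $\PP g=g+\nabla(\chi\psi)$. For divergence-free $a,b$ we have $\langle\alpha,[a,b]\rangle=-\sum\langle\beta_{ij},a_ib_j\rangle$. Hence, for two such functions $\psi,\psi'$, possibly complex,
\begin{equation}\label{cald}
\big\langle A,\chi^2(\psi\nabla\psi'-\psi'\nabla\psi)\big\rangle=-2\sum_{i,j}\big\langle\beta_{ij},\p_i(\chi\psi)\p_j(\chi\psi')\big\rangle=0.
\end{equation}

Let $\kappa(x)=x/|x|^2$. For a smooth one-form $\vartheta$ on $\R^d$, the form $\chi^2|x|^{4-2d}\kappa^*\vartheta$ and its derivatives are $O(|x|^{-2})$. Therefore
\[
\langle\tilde A,\vartheta\rangle=\big\langle A,\chi^2|x|^{4-2d}\kappa^*\vartheta\big\rangle
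\]
defines a compactly supported distribution. Since $|x|^2D\kappa(x)$ is a reflection, a change of variables shows that $\tilde A=\kappa^*A$ away from $0$. Suppose that $A\neq0$, and let $\varrho>0$ be the smallest radius such that $\tilde A$ is supported in $\overline{B_\varrho}$. The Laplace transform $\Lambda(z)=\langle\tilde A,e^{z\cdot y}\rangle\in\mathbb C^d$ satisfies
\[
|\Lambda(z)|\le C(1+|z|)^Ce^{\varrho|\mathrm{Re}\,z|}.
\]
If $\zeta\in\mathbb C^d$ and $\zeta\cdot\zeta=0$, the Kelvin transform $\psi=|x|^{2-d}(e^{\zeta\cdot\kappa(x)}-1)$ is allowed in \eqref{cald}. For two such vectors we obtain
\begin{equation}\label{lap}
(\zeta'-\zeta)\cdot\Lambda(\zeta+\zeta')=\zeta'\cdot\Lambda(\zeta')-\zeta\cdot\Lambda(\zeta).
\end{equation}

\emph{Step 2: halving the support.} Take any orthonormal basis $(e_j)$ and a real vector $\eta\perp e_1$. For $\lambda>0$ large and $j\ge2$, put
\[
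z=\lambda e_1+i\eta,\qquad v_j=e_j-\frac{i\eta_j}{\lambda}e_1,\qquad c_j=\Big(\frac{\lambda^2-|\eta|^2}{1-\eta_j^2/\lambda^2}\Big)^{1/2}.
\]
Then $z\cdot v_j=0$ and $z\cdot z=c_j^2\,v_j\cdot v_j$. So the vectors $\frac12(z\pm ic_jv_j)$ are null, their sum is $z$, and their real parts are $\frac\lambda2e_1+O(1)$. By \eqref{lap}, $v_j\cdot\Lambda(z)=O(\lambda^Ce^{\varrho\lambda/2})$. Since $\Lambda=\lambda^{-1}\Lambda_1z+\sum_{j\ge2}(v_j\cdot\Lambda)e_j$, a bound of the same form holds for $z\wedge\Lambda(z)$. Up to a sign, this is the Laplace transform of $\dd\tilde A$.

We now use a classical fact: a compactly supported distribution $T$ on $\R$ with $\langle T,e^{\lambda y}\rangle=O(e^{c\lambda})$ as $\lambda\to+\infty$ is supported in $(-\infty,c]$. (Mollify $T$, apply the Phragm\'en--Lindel\"of principle in the two right quadrants, and use the Paley--Wiener theorem.) Applying it for each $\eta$, we find that $\dd\tilde A$ is supported in $\{y\cdot e_1\le\varrho/2\}$. As $e_1$ is arbitrary, $\dd\tilde A$ is supported in $\overline{B_{\varrho/2}}$, which means that $\dd A=0$ in $B_{2/\varrho}$. Then $A$ is harmonic in this ball and zero near $0$, so it vanishes there. Thus $\tilde A$ is supported in $\overline{B_{\varrho/2}}$, a contradiction.
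\end{proof}

The next step is the usual passage from brackets to flows (see for instance \cite{AK}). We also keep track of the momentum.

\begin{lemma}\label{lem:flow}
Let $\bar a$ be divergence-free and belong to $C([0,T];H^s(\R^d))$ for all $s$, and let $\bar\Psi_t$ be its flow. Let $g_*\in C_c^\infty(B)$, $j\ge1$ and $\delta>0$. There is $g\in C_c^\infty(B\times[0,T))$ with $g(0)=g_*$ such that the flow $\Psi_t$ of $\PP g$ satisfies
\[
\|\Psi_t-\bar\Psi_t\|_{C_b^j}+\Big|\int_0^t\!\!\int_Bg\Big|\le\delta,\qquad0\le t\le T.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:dense} and Gronwall's lemma, we may replace $\bar a$ by a field which is piecewise constant in time, with values $Z$ of the form \eqref{sums}. Cut each interval of constancy into steps of length $h$.

During one step we follow the flow of $g_0$ for a time $h$. Then, for each $i$, we follow the flows of $\PP g_i$, $\PP g_i'$, $-\PP g_i$ and $-\PP g_i'$, each for a time $\sqrt h$. These flows are reparametrized by smooth bumps in time, so that they fit one after the other into the step. By Taylor's formula the resulting map is $\Id+hZ+O(h^{3/2})$ in $C_b^{j+1}$, and the intermediate maps are $\Id+O(\sqrt h)$. The discrete Gronwall lemma gives $\|\Psi_t-\bar\Psi_t\|_{C_b^j}=O(\sqrt h)$.

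Since $\int g_0=0$, the integral of $g$ over $B$ and a complete step is zero. Over a part of a step it is $O(\sqrt h)$. Finally, we add $g_*$ multiplied by a cutoff supported in an arbitrarily short initial time interval.
\end{proof}

\subsection{Following the heat equation}

\begin{proposition}\label{prop:lin}
Let $m_1\in C_c^\infty(\R^d)$, $g_*\in C_c^\infty(B)$, $s\ge3$ and $T,\delta>0$. There is $g\in C_c^\infty(B\times[0,T))$, with $g(0)=g_*$, for which the solution of \eqref{aux} with $a=\PP g$, $f=0$ and $m(0)=m_1$ is smooth on $[0,T]$ and satisfies
\[
\|m(t)-e^{\nu t\Delta}m_1\|_{\cE^s}+\|\Theta_t-\Id\|_{C_b^{s-2}}+\Big|\int_0^t\!\!\int_Bg\Big|\le\delta,\qquad0\le t\le T.
\]
Here $\Theta_t$ is the flow of $u=\PP(m+g)$.
\end{proposition}

\begin{proof}
Put $\bar m=e^{\nu t\Delta}m_1$ and $\bar a=-\PP\bar m$. Then $\bar m$ solves \eqref{aux} with the drift $\bar a$ and $f=0$, and the corresponding velocity $u$ is zero. Choose $g$ by Lemma \ref{lem:flow}, with $j=s+4$ and a small accuracy $\delta'$.

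The drift $a=\PP g$ is large, but it disappears after pulling back by its flow. By \eqref{lie}, the form $\mu=\Psi_t^*m$ solves
\[
\p_t\mu-\nu\Delta_\Psi\mu+L_v\mu=0,\qquad v=\gamma^{-1}(\mu-\nabla\pi),\quad\dv v=0,
\]
where $\gamma=D\Psi^TD\Psi$ and $\Delta_\Psi=\Psi^*\Delta(\Psi^*)^{-1}$. The operator $\Delta_\Psi$ has the scalar principal part $\sum(\gamma^{-1})_{ik}\p_i\p_k$. Its coefficients are smooth functions of the space derivatives of $\Psi$ of order at most $3$. By elliptic estimates, the operator $\mu\mapsto v$ is bounded on $H^s$ and is a locally Lipschitz function of $\gamma\in C_b^{s+1}$. No time derivative of $\Psi$ occurs.

Let $\bar\mu$ and $\bar v$ be the same objects for $(\bar m,\bar a)$, and let $e=\mu-\bar\mu$. The energy estimate and \eqref{tame} give
\[
\frac{\dd}{\dd t}\|e\|_{\cE^s}^2+c\|e\|_{\cE^{s+1}}^2\le C\big(\|e\|_{\cE^s}^2+\|e\|_{\cE^s}^4+\delta'^2\big),\qquad e(0)=0,
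\]
with $c$ and $C$ independent of $g$. So, for small $\delta'$, the solution exists on $[0,T]$ and $\|e\|_{\cE^s}+\|v-\bar v\|_{H^s}\le C\delta'$. As $\bar\mu$ is bounded in $\cE^{s+1}$, this yields $\|m-\bar m\|_{\cE^s}\le C\delta'$.

Finally, $\Theta_t$ is the composition of $\Psi_t$ with the flow of $v$, while the composition of $\bar\Psi_t$ with the flow of $\bar v$ is the identity. Since $H^s\subset C_b^{s-2}$, we get $\|\Theta_t-\Id\|_{C_b^{s-2}}\le C\delta'$.
\end{proof}

\section{Stabilization of small states and feedback operator}\label{sec:feed}

Set $|h|_j=\|\jx^jh\|_{L^1}+\|\jx^jh\|_{L^4}$ and $|h|_{1,j}=|h|_j+|\nabla h|_j$.

\begin{lemma}\label{lem:heat}
If the moments of $h$ of degree less than $J$ vanish, then for $0\le j\le J$
\[
|e^{\nu t\Delta}h|_{1,j}\le C(1+t^{-1/2})(1+t)^{(j-J)/2}|h|_J.
\]
The factor $1+t^{-1/2}$ can be omitted if $|h|_J$ is replaced by $|h|_{1,J}$. For $t\ge2$ the same bound holds for each norm $\|\jx^je^{\nu t\Delta}h\|_{H^s}$.
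\end{lemma}

\begin{proof}
For $t\le2$ these are the usual bounds for the heat kernel $E_t$. For $t\ge1$, let $R_t(x,y)$ be $E_t(x-y)$ minus its Taylor polynomial of degree $J-1$ at $y=0$. Then $e^{\nu t\Delta}h=\int R_t(\cdot,y)h(y)\,\dd y$, and
\[
\int\jx^j|R_t(x,y)|\,\dd x\le Ct^{(j-J)/2}|y|^J.
\]
For $|y|\le\sqrt t$ this follows from Taylor's formula. For $|y|>\sqrt t$, the kernel contributes at most $C|y|^j$ and the Taylor term of degree $i$ at most $C|y|^it^{(j-i)/2}$, and both are bounded by the right-hand side. This proves the bound in the weighted $L^1$ norm. One more unit of time of the heat flow gives the other norms.
\end{proof}

Choose $\vartheta_\alpha\in C_c^\infty(B)$, $|\alpha|<K$,, with $\int x^{\alpha'}\vartheta_\alpha=\delta_{\alpha\alpha'}$ for $|\alpha'|<K$. The operator
\[
\Pi h=\sum_{|\alpha|<K}\vartheta_\alpha\int x^\alpha h
\]
is a projection of finite rank, with values in $C_c^\infty(B)$.

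\begin{proposition}\label{prop:small}
There is $\delta_0>0$ with the following property. Let $m(0)$ belong to every $\cE^s$, with $\|m(0)\|_{\cE^3}\le\delta_0$. Then there is a smooth $f$, supported in $B$ and zero near $t=0$, for which the solution of \eqref{aux} with $a=0$ is global and smooth, and $\Pi m(t)=0$ for $t\ge2$. Moreover, for all $s\ge3$,
\[
\sup_{t\le2}\|m(t)\|_{\cE^s}+\sup_{t\ge0}\,(1+t)^{K/2}\|m(t)\|_{H^s}\le C_s\|m(0)\|_{\cE^s}.
\]
\end{proposition}

\begin{proof}
Let $\chi_1(t)$ be smooth, zero near $0$ and equal to $1$ for $t\ge1$. Let $\chi_2\in C_c^\infty(1,2)$ have integral $1$. We use the feedback
\[
f=\chi_1(t)\,\Pi(L_um-\nu\Delta m)-\chi_2(t)\,\Pi m(1).
\]
It is a smoothing perturbation of \eqref{aux}. If $\delta_0$ is small, energy estimates and \eqref{tame} give existence on $[0,2]$, with the stated bound. For $t\ge1$ we have $\p_t\Pi m=-\chi_2\Pi m(1)$. Hence $\Pi m=0$ for $t\ge2$, and then $\Pi\Delta m=0$ as well. Taking $t=2$ as the new origin of time, we are left with
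\[
\p_tm-\nu\Delta m=-(\Id-\Pi)L_um,\qquad u=\PP m,\qquad\Pi m(0)=0.
\]

The projector $\PP$ is bounded on $W^{1,4}$, and $W^{1,4}\subset L^\infty$. So H\"older's inequality gives
\[
|L_um|_K+|\Pi L_um|_K\le C|m|_{1,0}\,|m|_{1,K}.
\]
Let $Z(t)$ be the supremum over $t'\le t$ of $|m(t')|_{1,K}+(1+t')^{K/2}|m(t')|_{1,0}$. In Duhamel's formula we apply Lemma \ref{lem:heat} with $J=K$ and $j\in\{0,K\}$. Since $K>2$,
\[
\int_0^t\big(1+(t-t')^{-1/2}\big)(1+t-t')^{(j-K)/2}(1+t')^{-K/2}\,\dd t'\le C(1+t)^{(j-K)/2}.
\]
Therefore $Z\le C|m(0)|_{1,K}+CZ^2$. As $|m|_{1,K}\le C\|m\|_{\cE^3}$, for small $\delta_0$ we obtain $Z\le C\|m(0)\|_{\cE^3}\le1$ on the interval of existence.

By the unweighted version of \eqref{tame}, $\|(\Id-\Pi)L_um\|_{H^{s-1}}\le C_s(\|m\|_{H^s}+|m|_{1,0})$. The $H^s$ energy estimate, combined with interpolation between $L^2$ and $H^{s+1}$, then gives
\[
\frac{\dd}{\dd t}\|m\|_{H^s}^2+\|m\|_{H^s}^2\le C_s|m|_{1,0}^2.
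\]
This proves the decay in $H^s$. Now $u$ is bounded in every $H^s$, so the $\cE^s$ norms of $m$ grow at most exponentially, and the solution is global.
\end{proof}

\section{Definition of an admissible deformation from a driven flow}\label{sec:solid}

\subsection{Restoring Newton's laws}

\begin{proposition}\label{prop:solid}
For every $k\ge1$ there are $\delta_1,C>0$ with the following property. Consider a localized datum with $\cP=0$, and a driven flow $M$ with $M(0)=m_0$. Let $\Theta_t$ be the flow of $u=\PP M$. Assume that, for some $\delta\le\delta_1$,
\begin{equation}\label{smallflow}
\|\Theta_t-\Id\|_{C_b^k}+\Big|\int_0^t\!\!\int_{\R^d}M\Big|\le\delta\qquad\text{for all }t\ge0,
\end{equation}
and that $E(t)=\|u(t)\|_{C_b^k}+\sup_{\xi\in\cR,\,|\xi|\le1}|\int M(t)\cdot\xi|$ is integrable on $(0,\infty)$. Then there is a controlled solution whose fluid velocity is the restriction of $u$. It satisfies $\|X(t)-\Id\|_{C^k}\le C\delta$ for all $t$, and $\|\p_tX(t)\|_{C^k}\le CE(t)$ for large $t$.
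\end{proposition}

\begin{proof}
We shall take $X=\Theta$ near $\p\cS$. Then $\cS(t)=\Theta_t(\cS)$ has constant volume and contains $\overline B$, and \eqref{ns}--\eqref{noslip} hold. Integrating the equation for $u$ over $\cS(t)$ gives
\[
\frac{\dd}{\dd t}\int_\cS\p_t\Theta\cdot\xi(\Theta)=-\int_{\p\cS(t)}\sigma(u,p)n\cdot\xi\,\dd\Gamma+\int_BF\cdot\xi.
\]
In view of \eqref{balance}, \eqref{imp} and $\cP=0$, equation \eqref{newton} and the last condition in \eqref{init} are together equivalent to
\begin{equation}\label{match}
\rho_\cS\int_\cS\p_tX\cdot\xi(X)=\int_\cS\p_t\Theta\cdot\xi(\Theta)-\int_{\R^d}M\cdot\xi,\qquad\xi\in\cR.
\end{equation}

Let $\chi$ be smooth, equal to $1$ near $\p\cS$ and to $0$ on $B$, and put $X^0=\Id+\chi(\Theta-\Id)$. Choose a scalar function $\theta_0$ and vector fields $\theta_1,\dots,\theta_{\dim\cR}$ in $C_c^\infty(B)$, with pairwise disjoint supports. We require that
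\[
\int\theta_0=0,\qquad\int y\,\theta_0=0,\qquad\rho_\cS\int\theta_0^2=1,
\]
and that the forms $\xi\mapsto\int\theta_i\cdot\xi$, $i\ge1$, be a basis of $\cR^*$. For the last condition, approximate evaluations at suitable distinct points. We look for
\[
X=X^0+\theta_0\,z(t)+\sum_{i\ge1}\mu_i(t)\,\theta_i,\qquad z(0)=0\in\R^d,\quad\mu_i(0)=0.
\]
Let $\xi=b+Ax$. Using $\theta_i\cdot A\theta_i=0$, the time integral of \eqref{match} becomes
\begin{equation}\label{mu}
\rho_\cS\sum_{i\ge1}\mu_i(t)\int\theta_i\cdot\xi=I_t(\xi)-\int_0^tz'\cdot Az,
\end{equation}
where
\[
I_t(\xi)=\int_0^t\Big(\int_\cS\p_t\Theta\cdot\xi(\Theta)-\rho_\cS\int_\cS\p_tX^0\cdot\xi(X^0)-\int_{\R^d}M\cdot\xi\Big).
\]
For any smooth $z$, this determines smooth functions $\mu_i$. It remains to choose $z$ so that they are small.

For a translation $\xi=b$, the first two terms in $I_t$ are time derivatives, and \eqref{smallflow} gives $|I_t(b)|\le C\delta|b|$. The rotational part of $I_t$ need not be small. We cancel it by the area which $z$ encloses. The map $t\mapsto I_t$ is continuous and has a limit at infinity. So we can cut $[0,\infty)$ into finitely many intervals on each of which its oscillation is at most $\delta^2$. On each bounded interval, let $z$ describe one smooth loop based at $0$ in each coordinate plane. We choose the signed areas of these loops so that $\int z'\cdot Az$ equals the increment of $I_t(Ax)$ for every $A$. The loops can be taken of diameter $O(\delta)$. On the unbounded interval we take $z=0$.

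Then $|z|+\sum|\mu_i|\le C\delta$, so $\|X-\Id\|_{C^k}\le C\delta$, and $X(t)$ is an embedding if $\delta_1$ is small. The bound on $\p_tX$ follows by differentiating \eqref{mu}.
\end{proof}

\subsection{Proof of Theorem \ref{th1}(a)}
Take $K=2N+2$, $s=k+2$, and a small $\delta>0$. Let $m_0$ be given by Lemma \ref{lem:m0}. Choose $g_*\in C_c^\infty(B)$ with the same moments as $m_0$ up to degree $K+2$, and put $m_1=m_0-g_*$. Lemma \ref{lem:heat}, with $J=K+3$ and $j=K+2$, gives a time $T$ such that $\|e^{\nu T\Delta}m_1\|_{\cE^s}\le\delta$.

On $[0,T]$ we apply Proposition \ref{prop:lin} with the accuracy $\delta/(1+T)$. Then $\|m(T)\|_{\cE^s}\le2\delta$, and we continue from time $T$ by Proposition \ref{prop:small}, with $g=0$. Both $f$ and $g$ vanish near $T$, so $M=m+g$ is a driven flow, and $M(0)=m_0$.

We check \eqref{smallflow}, with constants independent of $T$. The quantity $|\int m(t)|$ is at most $C\delta/(1+T)$ on $[0,T]$, because $\int m_1=0$. It is at most $C\delta$ on $[T,T+2]$, and zero afterwards. Also $\int_T^\infty\|u\|_{C_b^k}\le C\delta$. So \eqref{smallflow} holds with $C\delta$ in place of $\delta$. For $t\ge T+2$ we have $\int M\cdot\xi=0$ and $\|u(t)\|_{H^s}=O(t^{-N-1})$. Proposition \ref{prop:solid} gives the result. \qed

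\subsection{Proof of Theorem \ref{th3}(a)}
With the same $m_1$ and $g_*$, put $M=e^{\nu t\Delta}m_1+\chi(t)g_*$, where $\chi$ is smooth, compactly supported, and $\chi(0)=1$. Then $U=\PP M$ solves the Stokes equations in $\R^d$ with a force supported in $B$, and \eqref{balance} holds. Define $V(t)\in\cR$ by $\rho_\cS\int_\cS V\cdot\xi=\int_\cS U\cdot\xi-\int M\cdot\xi$, and let $\zeta=U-V$ on $\p\cS$. As for \eqref{match}, this gives a solution of \eqref{lin}. Its decay follows from Lemma \ref{lem:heat}. \qed

\section{Localization of the vorticity and first obstructions}\label{sec:loc}

\begin{lemma}\label{lem:gauss}
Consider a controlled solution with localized datum, such that $\cN(t)=O(t^{-2})$. There is $R$ such that $\cS(t)\subset B_R$ for all $t$, and for $|x|\ge R$
\[
|u|+|\nabla u|+|\nabla^2u|\le C\cN(t)^{3/4},\qquad|\omega|+|\nabla\omega|\le C\exp\Big(-\frac{2|x|^2}{11(1+t)}\Big).
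\]
\end{lemma}

\begin{proof}
The velocity of the center of mass is integrable and the diameter is bounded, so $\cS(t)$ stays in a fixed ball. Outside this ball $u$ is bounded in $H^1\subset L^6$, uniformly in time. By Serrin's interior regularity theorem \cite{Se}, such a bound on a parabolic cylinder controls all space derivatives of $u$ on a smaller cylinder. Hence each space derivative of $u$ is bounded on $\{|x|\ge R\}\times[0,\infty)$, for some $R$. Interpolation with the $L^2$ norm on unit balls gives the first estimate.

The vorticity solves
\begin{equation}\label{vort}
\p_t\omega-\nu\Delta\omega+(u\cdot\nabla)\omega=(\omega\cdot\nabla)u,
\end{equation}
where the right-hand side is absent if $d=2$. Let $\chi$ be smooth, zero on $B_R$ and equal to $1$ outside $B_{R+1}$. From here on we normalize $\nu=1$ by a change of the unit of time; the second estimate of the lemma is stated in these units. The function $\psi=\min(|x|,L)^2/(5(1+t))$ satisfies $\p_t\psi+|\nabla\psi|^2\le-\frac14|\nabla\psi|^2$, and so
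\[
\p_t\psi+|\nabla\psi|^2+u\cdot\nabla\psi\le|u|^2.
\]
The energy estimate for $Y=\|e^\psi\chi\omega\|_{L^2}^2$ therefore reads $Y'\le C\cN^{3/4}(Y+1)$. Since $\cN^{3/4}$ is integrable and $\omega(0)$ has bounded support, $Y$ is bounded independently of $t$ and $L$. Let $L\to\infty$, and interpolate on unit balls with a high-order derivative. As $\frac2{11}<\frac15$, this gives the second estimate, after increasing $R$.
\end{proof}

We keep the normalization $\nu=1$ in the rest of the paper. It does not affect the remaining statements, because it only multiplies $\ell$ by a factor which tends to a positive constant.

\subsection{Proof of Theorem \ref{th1}(b)}
For large $L$, test \eqref{ns} with $\phi_L$, use \eqref{newton}, and integrate over $t\in(0,\infty)$. We obtain
\[
-\cP(\xi)=\int_0^\infty\!\!\int_{|x|\ge L}\big(u\otimes u:\nabla\phi_L+u\cdot\Delta\phi_L\big).
\]
The first term tends to $0$ as $L\to\infty$, by dominated convergence. Since $\|\Delta\phi_L\|_{L^2}\le CL^{d/2-1}$, so does the second one if $d=2$.

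If $d=3$, the times $t\ge L$ contribute $O(L^{-1/2})$ to the second term. For $t\le L$, write $\Delta\phi_L=\curl A_L$ with
\[
A_L=-\curl\phi_L+\nabla\big(\chi(x/L)\,x\cdot\curl\xi\big),
\]
where $\chi\in C_c^\infty(B_2)$ equals $1$ on $B_1$. The field $A_L$ is bounded uniformly in $L$ and supported in $\{L\le|x|\le2L\}$. By Lemma \ref{lem:gauss}, $\int u\cdot\Delta\phi_L=\int\omega\cdot A_L=O(e^{-cL})$ for $t\le L$. Hence $\cP(\xi)=0$. \qed

\subsection{Proof of Theorem \ref{th3}(b)}
Suppose that $\|U(t)\|_{L^2}$ decays faster than every power. Let $B'\subset\cF$ be a closed ball containing the support of $\omega_0=\curl u_0$. The vorticity $\omega=\curl U$ solves the heat equation in $\cF$. By interior estimates and the proof of Lemma \ref{lem:gauss}, for large $|x|$ and every $N$,
\[
|\omega(x,t)|\le C_N(1+t)^{-N}e^{-c|x|^2/(1+t)}.
\]
So the functions $W_j=\int_0^\infty t^j\omega\,\dd t$ decay faster than every power of $|x|$. In $\cF$ they satisfy $\Delta W_0=-\omega_0$ and $\Delta W_j=-jW_{j-1}$.

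A function which is harmonic near infinity and decays faster than every power is zero there. Since $\cF\setminus B'$ is connected, we see by induction that every $W_j$ is supported in $B'$. But $\omega_0$ is a multiple of $\Delta^{j+1}W_j$ for every $j$. It is therefore orthogonal to all polynomials, so $\omega_0=0$, a contradiction. \qed

\section{The critical decay rate}\label{sec:crit}

Put $w(t)=\sqrt t\,\ell(t)$, $r=|x|$ and $s=\log t$. We use two standard properties of slowly varying functions \cite[Chapter 1]{BGT}: $\ell(t)=t^{o(1)}$, and $\ell(\lambda t)/\ell(t)\to1$ locally uniformly in $\lambda$.

In the first three subsections we make the assumptions of Theorem \ref{th2}(a). After mollifying in $s$, which replaces $\ell$ by an equivalent function, we may assume that the first two $s$-derivatives of $\ell$ are $o(\ell)$. By \eqref{vort} and Lemma \ref{lem:gauss}, there is $c_0>0$ such that, for $r\ge R$ and large $t$,
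\begin{gather}
|\p_t\omega-\Delta\omega|\le e^{-c_0w(t)}(|\omega|+|\nabla\omega|),\label{ineq}\\
|\omega|+|\nabla\omega|\le C\exp\Big(-c_0w(t)-\frac{r^2}{6t}\Big).\label{apriori}
\end{gather}
The second bound is a weighted geometric mean of the two estimates of that lemma.

\subsection{A Carleman estimate}
For a weight $\varphi(r,t)$ we define
\[
q=\varphi_t+\varphi_r^2,\qquad Q=q_t+2\varphi_rq_r+4\varphi_{rr}q.
\]
Put $r_0(t)=t^{9/20}$. For $s'\le s''-2$, let
\[
D=\{s'\le s\le s'',\ r\ge r_0(t)/2\},\qquad D'=\{s'+1\le s\le s''-1,\ r\ge r_0(t)\}.
\]

\begin{lemma}\label{lem:carl}
Given $j\ge1$ and $C_1>0$, there are $\bar s$ and $C$ such that the following holds whenever $s'\ge\bar s$. Let $\varphi$ be smooth on $D$, with
\begin{align}
&\varphi_r\ge r\varphi_{rr},\qquad t|\varphi_{rr}|+t^2|\varphi_{rrrr}|\le C_1&&\text{in }D,\label{c1}\\
&Q\ge t^{-j}(|q|+\varphi_r^2)+t^{-7/4}&&\text{in }D'.\label{c2}
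\end{align}
If $Y=(1+|Q|+|q|+\varphi_r^2)\,e^{2\varphi}(|\omega|^2+|\nabla\omega|^2)$ is integrable on $D$, then
\[
\iint_{D'}t^{-2}e^{2\varphi}|\omega|^2\,\dd x\,\dd t\le C\iint_{D\setminus D'}Y\,\dd x\,\dd t.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be a cutoff supported in $D\cap\{r\le L+1\}$ and equal to $1$ on $D'\cap\{r\le L\}$, with derivatives bounded independently of $s',s'',L$. Put $v=e^\varphi r^{(d-1)/2}\chi\omega$. We use polar coordinates, with the measure $\dd r\,\dd\sigma\,\dd t$, and write $|\mathsf Dv|^2=|v_r|^2+r^{-2}|\nabla_\sigma v|^2$. Define
\[
Sv=-v_{rr}-r^{-2}\Delta_\sigma v-qv,\qquad Av=v_t+2\varphi_rv_r+\varphi_{rr}v.
\]
Then
\begin{equation}\label{conj}
Sv+Av=e^\varphi r^{(d-1)/2}(\p_t-\Delta)(\chi\omega)-\frac{(d-1)(d-3)}{4r^2}\,v.
\end{equation}
For any function $\lambda(r,t)$, integration by parts gives
\begin{align*}
2\langle Sv,Av\rangle&=\iint4\varphi_{rr}|v_r|^2+\frac{4\varphi_r}{r^3}|\nabla_\sigma v|^2+(q_t+2\varphi_rq_r-\varphi_{rrrr})|v|^2,\\
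\langle Sv,\lambda v\rangle&=\iint\lambda|\mathsf Dv|^2-\big(\lambda q+\tfrac12\lambda_{rr}\big)|v|^2.
\end{align*}
Moreover $\|Sv+Av\|^2\ge2\langle Sv,Av\rangle-\langle Sv,\lambda v\rangle-\frac14\|\lambda v\|^2$. We take $\lambda=4\varphi_{rr}-t^{-j}$ and use \eqref{c1}. This yields
\[
\|Sv+Av\|^2\ge\iint t^{-j}|\mathsf Dv|^2+\big(Q-t^{-j}q-Ct^{-2}\big)|v|^2.
\]
On the other hand, \eqref{conj}, \eqref{ineq} and the bound $r^{-4}\le16t^{-9/5}$ in $D$ give
\[
\|Sv+Av\|^2\le C\iint\Big[e^{-2c_0w}\big(|\mathsf Dv|^2+(1+\varphi_r^2)|v|^2\big)+t^{-9/5}|v|^2\Big]+CJ_L,
\]
where $J_L$ is the integral of $Y$ over $(D\setminus D')\cup(D\cap\{r\ge L\})$.

The factor $e^{-2c_0w}$ decays faster than every power of $t$, and $\frac95>\frac74$. So, if $\bar s$ is large, the gradient term is absorbed everywhere. By \eqref{c2}, the terms in $|v|^2$ are absorbed in $D'$, leaving at least $t^{-2}|v|^2$. In $D\setminus D'$ they contribute at most $CJ_L$. It remains to let $L\to\infty$.
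\end{proof}

\subsection{The critical weight}
We look for weights of the form
\[
\varphi=H(s)\,G(y,s),\qquad y=\frac r{\sqrt{tH}},\qquad\mu=\frac{H'}{H}.
\]
The chain rule gives $\varphi_r=\sqrt{H/t}\,G_y$, $q=Ht^{-1}\fq$ and $Q=Ht^{-2}\cQ$, where
\begin{equation}\label{self}
\begin{aligned}
\fq&=G_s+\mu G-\tfrac{1+\mu}2\,yG_y+G_y^2,\\
\cQ&=\fq_s+(\mu-1+4G_{yy})\,\fq+\big(2G_y-\tfrac{1+\mu}2\,y\big)\fq_y.
\end{aligned}
\end{equation}
The case $\mu=\frac12$ is that of an amplitude $H$ proportional to $\sqrt t$.

\begin{lemma}\label{lem:G0}
There is a smooth function $G_0(y)$ on $[0,\infty)$ for which $\cQ=0$ when $\mu=\frac12$, and such that
\begin{gather*}
G_0(0)=0,\qquad G_0'(0)=\tfrac1{\sqrt2},\qquad G_0''(0)=\tfrac18,\qquad\lim_{y\to\infty}G_0''=\tfrac14,\\
\tfrac18<G_0''<\tfrac14<G_0'/y\quad\text{for }y>0.
\end{gather*}
Its fourth derivative is bounded.
\end{lemma}

\begin{proof}
We give $G_0$ in terms of a parameter $z\in[1,\infty)$:
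\[
y=2(1-z^{-2})\sqrt{z^3+z},\qquad G_0=\frac{z^3}2+z-\frac3{2z}.
\]
Let $P=3z^4+2z^2+3$. Then $\dd G_0/\dd z=P/(2z^2)=\frac12\sqrt{z^3+z}\;\dd y/\dd z$. So $z\mapsto y$ is a diffeomorphism onto $[0,\infty)$, and
\[
G_0'=\tfrac12\sqrt{z^3+z},\qquad G_0''=\frac{z^2(3z^2+1)}{4P},\qquad\fq_0:=\tfrac12G_0-\tfrac34yG_0'+G_0'^2=\frac{3z-z^3}4.
\]
The stated values and bounds can be read from these formulas. Finally, $2G_0'-\frac34y=(3z^{-2}-1)G_0'$, whence
\[
\big(2G_0'-\tfrac34y\big)\fq_0'=\frac{3(1-z^4)}{2P}\,\fq_0=-\big(4G_0''-\tfrac12\big)\fq_0.
\]
This is the equation $\cQ=0$.
\end{proof}

We need two perturbations which make $\cQ$ positive. On functions $\Xi(y)$, the linearization of $\cQ$ at $G=G_0$, $\mu=\frac12$ is
\[
\mathcal L\Xi=4\fq_0\Xi''+2\fq_0'\Xi'+\big(4G_0''-\tfrac12\big)\tilde\Xi+\big(2G_0'-\tfrac34y\big)\tilde\Xi',
\qquad\tilde\Xi=\tfrac12\Xi+\big(2G_0'-\tfrac34y\big)\Xi'.
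\]
By Lemma \ref{lem:G0},
\[
\mathcal L1=2G_0''-\tfrac14>0\ \text{ for }y>0,\qquad\mathcal L(y^2)\big|_{y=0}=8,\qquad\lim_{y\to\infty}y^{-2}\mathcal L(y^2)=-1.
\]
Let $\chi$ be smooth, with $|\chi|\le1$, $\chi=1$ near $0$ and $\chi=-1$ for $y\ge1$. Then $\mathcal L(\chi y^2)\ge c(1+y^2)$ near $0$ and near infinity. On the remaining compact interval, $\mathcal L1$ has a positive minimum. So, for a large constant $C_2\ge1$,
\begin{equation}\label{G1}
G_1=C_2+\chi(y)y^2\qquad\text{satisfies}\qquad\mathcal LG_1\ge c(1+y^2).
\end{equation}

The second perturbation is $e^{-ns}(1+y^2)$. Because $\cQ$ contains the term $G_{ss}$, its first-order contribution to $\cQ$ is $(n^2+O(n))e^{-ns}(1+y^2)$, uniformly in $y$. We fix an integer $n\geq1$ for which this is at least $e^{-ns}(1+y^2)$.

Now let $\eta(s)>0$ and
\begin{equation}\label{G}
G=G_0+\eta(s)G_1+t^{-n}(1+y^2).
\end{equation}
The expression $\cQ$ is a polynomial in $\mu$, $\mu'$, $y$ and the derivatives of $G$ of order at most two. It is homogeneous of degree $2$ if $G,G_s,G_{ss}$ count for $2$, if $y,G_y,G_{sy}$ count for $1$, and if the other variables count for $0$. Hence, as long as $\eta$ and $e=|\mu-\frac12|+|\mu'|+|\eta'|+|\eta''|$ are at most $1$,
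\begin{equation}\label{pert}
\cQ\ge(1+y^2)\Big[c(\eta+t^{-n})-Ce-C(\eta+t^{-n})^2\Big],\qquad|\fq|+G_y^2\le C(1+y^2).
\end{equation}
The constants here are absolute.

\subsection{Proof of Theorem \ref{th2}(a)}

\emph{Step 1: choice of the amplitude.} We choose a small $\eta_0>0$, then a small $c_1>0$, then a large $s'$. They do not depend on the large parameter $\tau$. Put
\[
W(s)=c_1\ell(e^s),\qquad k(s)=\tau-\eta_0\int_{s'}^sW,\qquad H=k\sqrt t,\qquad\eta=\frac Wk.
\]
By assumption $\int^\infty W=\infty$. So $k$ reaches zero at a finite $s$, and there is a first $s''$ at which $\eta=\eta_0$. This is the only place where the divergence of the integral is used. For large $\tau$ we have $s''\ge s'+2$. On $[s',s'']$,
\[
\eta H=c_1w(t),\qquad\mu=\tfrac12-\eta_0\eta,\qquad\eta'=\eta\,(W'/W+\eta_0\eta).
\]
Since $W'/W$ and $W''/W$ tend to zero, $e\le C\eta_0\eta$ if $s'$ is large. Let $\varphi=HG$, with $G$ as in \eqref{G}. For $\eta_0$ small and $s'$ large, \eqref{pert} gives
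\[
Q\ge c(\eta+t^{-n})Ht^{-2}(1+y^2)\ge c\,c_1w(t)\,t^{-2}+c\,t^{-n-1}(|q|+\varphi_r^2).
\]
As $w(t)=t^{1/2+o(1)}$, condition \eqref{c2} holds with $j=n+2$.

Next, $\varphi_{rr}=G_{yy}/t$ and $\varphi_{rrrr}=G_{yyyy}/(t^2H)$, with $H\ge c_1w/\eta_0\ge1$. Also
\[
G_y-yG_{yy}=(G_0'-yG_0'')+\eta\,(G_1'-yG_1'').
\]
The first bracket is positive on $[0,\infty)$ and the second vanishes for $y\ge1$. So \eqref{c1} holds if $\eta_0$ is small.

\medskip
\emph{Step 2: an improved Gaussian bound.} Lemma \ref{lem:G0} gives $\frac y{\sqrt2}+\frac{y^2}{16}\le G_0\le\frac y{\sqrt2}+\frac{y^2}8$. Since $\eta+t^{-n}$ is small, it follows that
\begin{equation}\label{size}
r\sqrt{\frac H{2t}}\le\varphi\le\frac{r^2}{7t}+r\sqrt{\frac Ht}+C_2(\eta+t^{-n})H\le\frac{2r^2}{13t}+CH.
\end{equation}
As $\frac2{13}<\frac16$, estimate \eqref{apriori} shows that $Y$ is integrable on $D$. The set $D\setminus D'$ is covered by three regions.
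\begin{itemize}
\item If $s\le s'+1$, then $H\le C\tau$.
\item If $s\ge s''-1$, then $k\le3W/\eta_0$, so $H\le3c_1w/\eta_0$.
\item If $r\le r_0(t)$, then $r\sqrt{H/t}\le\sqrt\tau\,t^{1/5}\le\tau+t^{2/5}$ and $t^{-n}H\le\tau$. Hence $\varphi\le C\tau+t^{2/5}+C_2c_1w$.
\end{itemize}
For $c_1$ small, we thus have $\varphi\le C\tau+\frac12c_0w+\frac{2r^2}{13t}$ in all three regions. The factor $1+|Q|+|q|+\varphi_r^2$ is bounded by a polynomial in $\tau$ and $r$. So Lemma \ref{lem:carl} and \eqref{apriori} give
\begin{equation}\label{cost}
\iint_{D'}t^{-2}e^{2\varphi}|\omega|^2\le e^{2C_3\tau},
\end{equation}
with $C_3$ independent of $\tau$.

Now fix $(x,t)$ with $t$ large and $r\ge\sqrt t$, and take $\tau=c_2r^2/\sqrt t\ge c_2\sqrt t$. The function $W$ and its primitive are at most $t^{o(1)}$. Hence $k\ge\tau/2$ and $\eta<\eta_0$ on $[s',\log t+2]$. The cylinder $B(x,1)\times(t-1,t)$ is then contained in $D'$, and by \eqref{size} we have on it
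\[
\varphi\ge\tfrac13r\sqrt\tau\,t^{-1/4}=\tfrac13\sqrt{c_2}\,r^2/\sqrt t.
\]
Choose $c_2$ so small that $\frac13\sqrt{c_2}>C_3c_2$. By \eqref{cost} and interior parabolic estimates for \eqref{ineq},
\[
|\omega(x,t)|+|\nabla\omega(x,t)|\le Ce^{-cr^2/\sqrt t}.
\]
We take the geometric mean of this bound and \eqref{apriori}. For $r\le\sqrt t$ we use \eqref{apriori} alone. For large $t$ and $r\ge R$, this gives
\begin{equation}\label{better}
|\omega|+|\nabla\omega|\le C\exp\Big(-\frac{c_0}2w(t)-\frac{2r^2}t\Big).
\end{equation}
The vorticity is thus more concentrated than the heat kernel.

\medskip
\emph{Step 3: vanishing for large times.} Take a new large $s'$. Let $\beta(s)$ be smooth and convex, zero for $s\le s'+1$, positive afterwards, and affine for large $s$. We apply Lemma \ref{lem:carl} with
\[
\varphi=\frac{r^2}t+t^{1/3}+\tau\,\frac{\beta(s)}t\,(r-r_0(t)).
\]
Condition \eqref{c1} is clear. With $\alpha=\frac9{20}$, a direct computation gives
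\begin{align*}
Q={}&\frac{42r^2}{t^3}+\frac{4\tau^2}{t^3}\beta(\beta'+3\beta)+\frac{22}9t^{-5/3}\\
&+\frac\tau{t^3}\Big[r(\beta''+13\beta'+42\beta)-r_0\big(\beta''+(5+2\alpha)\beta'-(1-\alpha)(6+\alpha)\beta\big)\Big].
\end{align*}
For $r\ge r_0$ we deduce
\[
Q\ge\frac{5\varphi_r^2}t+\frac{7\tau r}{t^3}(\beta+\beta')+2t^{-5/3},
\qquad|q|\le C\Big(\varphi_r^2+1+\frac{\tau r}{t^2}(\beta+\beta')\Big).
\]
So \eqref{c2} holds with $j=2$, for all $\tau\ge1$ and all $s''$.

Where $s\le s'+1$ or $r\le r_0$, we have $\varphi\le r^2/t+t^{1/3}$. By \eqref{better}, the integral of $Y$ over these two regions is at most $C\tau^2$, uniformly in $s''$. Everywhere we have
\[
\varphi\le\frac{3r^2}{2t}+t^{1/3}+\frac{\tau^2\beta^2}{2t},
\]
and $\beta^2/t\to0$. So $Y$ is integrable, and for fixed $\tau$ its integral over $\{s''-1\le s\le s''\}$ tends to zero as $s''\to\infty$. Therefore
\[
\iint_{s\ge s'+1,\ r\ge r_0}t^{-2}e^{2\tau\beta(r-r_0)/t}|\omega|^2\le C\tau^2.
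\]
Letting $\tau\to\infty$, we find that $\omega=0$ for $s>s'+1$ and $r>r_0(t)$.

\medskip
\emph{Step 4: conclusion.} We use two known facts about smooth, possibly vector-valued, solutions of $|\p_t\omega-\Delta\omega|\le C(|\omega|+|\nabla\omega|)$.
\begin{itemize}
\item A bounded solution in $\{|x|>R'\}\times[0,T]$ which vanishes at $t=T$ is identically zero \cite{ESS1}; see also \cite[Theorem 5.1]{ESS2}.
\item A solution which vanishes near a point $(x_0,t_0)$ vanishes near every point of the connected component of the slice $t=t_0$ containing $x_0$ \cite[Theorem 4.1]{ESS2}.
\end{itemize}
Let $T$ be large. By Step 3 and the first fact, $\omega=0$ in $\{|x|>r_0(T)\}\times[0,T]$. Since $\cF(t)$ is connected, the second fact gives $\omega=0$ in $\cF(t)$ for $0<t<T$, and by continuity for $t=0$. As $T$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Theorem \ref{th2}(b)}
For $j\ge0$, let $N_j$ be the smallest integer larger than $6\sup\{w(t):4^j\le t\le4^{j+1}\}$. By slow variation and the convergence of the integral, $\sum2^{-j}N_j<\infty$. So the product
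\[
\Upsilon(z)=\prod_{j\ge0}(1-i2^{-j}z)^{-N_j}
\]
is holomorphic near the closed upper half-plane. There $|1-i2^{-j}z|^2\ge1+4^{-j}|z|^2$, and hence $|\Upsilon(z)|\le e^{-2w(|z|^2)}$ for $|z|\ge1$.

For $t\geq0$ let $h_0(t)=\mathrm{Im}\,\Upsilon(\sqrt t)$, and extend $h_0$ by zero to $t<0$. It is not identically zero, because $\Upsilon'(0)=i\sum2^{-j}N_j$. The function $z\mapsto\Upsilon(\sqrt z)$, with $0<\arg z<2\pi$, has the jump $2ih_0$ across the positive axis. For $\lambda\ge0$ and $t\ge1$, Cauchy's theorem in the slit disc of radius $t$ gives
\[
\Big|\int_0^te^{-\lambda(t-t')}h_0(t')\,\dd t'\Big|=\frac12\Big|\int_{|z|=t}e^{-\lambda(t-z)}\Upsilon(\sqrt z)\,\dd z\Big|\le\pi te^{-2w(t)}.
\]
Let $h\not\equiv0$ be the convolution of $h_0$ with a smooth bump supported in $(0,1)$. The same integral with $h$ in place of $h_0$ is $O(e^{-w(t)})$, uniformly in $\lambda\ge0$.

Let $\theta\in C_c^\infty(B)$ be radial, nonnegative and not identically zero. In $\R^2$ we solve
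\[
\p_t\psi-\Delta\psi=\delta\,h(t)\theta(x),\qquad\psi(0)=0,
\]
and we put $M=u=\nabla^\perp\psi$. Since $\psi$ is radial, $(u\cdot\nabla)u$ is a gradient, so $M$ is a driven flow. Take the Fourier transform in $x$, and apply the above bound with $\lambda$ equal to the squared frequency. This gives, for every $k$ and $t\ge1$,
\[
\|u(t)\|_{H^k}+\Big|\int\psi(t)\Big|\le C_k\,\delta\,e^{-w(t)}.
\]
Moreover $\int M=0$, and $\int M\cdot\xi$ is a multiple of $\int\psi$. For small $\delta$, Proposition \ref{prop:solid} applies with $m_0=0$ and $\xi_0=0$. It yields a controlled solution which starts from rest and satisfies \eqref{rate}.

Finally, choose $\lambda>0$ with $\int_0^\infty e^{-\lambda t}h\,\dd t\ne0$. The function $\tilde\psi=\int_0^\infty e^{-\lambda t}\psi\,\dd t$ is a nonzero multiple of $(\lambda-\Delta)^{-1}\theta$, which is positive everywhere. Outside $B$ we have $\Delta\tilde\psi=\lambda\tilde\psi\neq0$. So the vorticity $\Delta\psi$ does not vanish identically in the fluid. \qed

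\end{document}
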